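# On the Exact Robustness of Age for Learning-Based Wireless Scheduling: A Matroid Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Learning-based schedulers that weight each link by its head-of-line age have been observed to recover quickly from periods in which their throughput constraints are infeasible. Steiger and Li, who reported this behavior, left its analysis open. In this paper, we determine when it occurs and how strong it is. We prove that their policy resumes serving every link within a time independent of the outage length, on every subnetwork, if and only if the feasible schedules form a matroid. On a matroid, after an arbitrary channel history, each link immediately receives a fraction $\min\{1,1/L\}$ of its target rate, where $L$ is the largest load of a cocircuit containing the link. This fraction is exact. On every other network, an outage can starve a link with a perfect channel for a further time proportional to the outage, even under arbitrarily light load. Finally, we show that the head-of-line age is essentially the only monotone queue index with bounded recovery time.

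## I. Introduction

Wireless scheduling with unknown channels and per-link throughput requirements is commonly modeled as a constrained combinatorial bandit. The usual design keeps a virtual queue of unmet demand for each link. It schedules the feasible set with the largest total of queue lengths and upper confidence bound (UCB) estimates [2], [3]. Steiger and Li [1] replaced the queue length by the *head-of-line age*, the waiting time of the oldest request in the queue, and proved that the usual guarantees for i.i.d. channels survive. Their main finding was experimental. With two links on one channel, the age-based policy served both links through a period of infeasibility and recovered right after it, while queue-length policies starved one link. They posed the analysis of this robustness as an open problem.

Three small examples, all covered by our theorems, show that the answer depends on the network.

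- Ten identical sensors share one channel at 90% load, and one sensor is jammed for a long time. When the jamming ends, all ten regain their full rates after a delay that does not depend on its duration.
- The sensors share two channels, again at 90% load. Now the nine unaffected sensors get only 62% of their rates after the jamming ends, for a time proportional to its duration.
- Three links lie in a row, and only neighbors interfere. After the outer links have been jammed, the middle link gets nothing for a time proportional to the jamming.

Existing theory does not distinguish these cases. Age-based scheduling was introduced as a remedy for starvation [4], and its throughput and utility guarantees are well developed for stationary systems [5]–[7]. Work on overload describes the long-run growth of backlogs, mainly under queue-length policies [8]–[10]. Work on bandits with adversarial constraints designs other algorithms and bounds their violation over the whole horizon [11], [12]. To our knowledge, no guarantee was known for the policy of [1] in a window that follows an outage.

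The informal argument for robustness is that a neglected link ages as fast as any other link. However, the policy compares *sums* of ages. Our key observation is that the argument becomes valid when these comparisons reduce to single exchanges, that is, on a matroid. There, every link is always nearly the oldest member of some cocircuit, and every cocircuit is served essentially as fast as one first-come-first-served queue.

The closest result in form is that of Fujishige et al. [13], who characterize matroids by immunity to the Braess paradox in static congestion games. The three-link network above was used by Markakis et al. [14] to study heavy-tailed traffic under queue-length scheduling. Our Theorem 3 is a dynamic counterpart of Fujishige's theorem on lexicographically optimal bases [15].

Section II gives the model. Our contributions and the rest of the paper are as follows.

(i) In Section III, we prove the two facts behind the key observation (Lemmas 2 and 3). Neither requires the constraints to be feasible.

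(ii) In Section IV, we bound throughput and freshness on a matroid after an arbitrary past (Theorem 1), and show that the throughput rate is exact (Theorem 2). We also show that the policy degrades optimally under sustained overload (Theorem 3).

(iii) In Section V-A, we show that every non-matroid network admits starvation proportional to the outage length (Theorem 4). This completes the characterization (Corollary 3).

(iv) In Section V-B, we show that any monotone index with bounded recovery time is essentially a function of the age (Theorem 5). Section VI concludes.

**Notation**: $[K]=\{1,\dots,K\}$ and $y^+=\max\{y,0\}$. For a set $a$, we write $a+k$ and $a-k$ for adding and removing an element. For a vector $u$, we write $u(a)=\sum_{j\in a}u_j$. Geometric variables take values in $\{1,2,\dots\}$.

**Proofs**: Every proof not given in the text appears in full in the Appendix.

## II. System Model

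There are $K$ links and a family $\mathcal A\subseteq 2^{[K]}$ of feasible schedules, which contains all singletons and is closed under subsets. In slot $t=1,2,\dots$, the controller chooses $A_t\in\mathcal A$, and then the channel states $X_t\in\{0,1\}^K$ are drawn. Link $k$ receives $R_{k,t}=X_{k,t}\mathbf 1\{k\in A_t\}$ deliveries. Its total over a window of length $W$ is
$$R_k[s,W]=\sum_{t=s}^{s+W-1}R_{k,t},$$
and its throughput constraint is $\mathbb E R_k[s,W]\ge\chi_kW$.

As in [1], link $k$ generates a virtual *request* in each slot independently with probability $\lambda_k=\chi_k+\varepsilon\in(0,1]$, where $\varepsilon>0$. The slot in which a request is generated is its *timestamp*. Requests depart in order. Let $h_{k,t}$ be the timestamp of the next request to depart as of slot $t$, which may exceed $t$. The departure indicator and the head-of-line age are
$$D_{k,t}=R_{k,t}\mathbf 1\{h_{k,t}\le t\},\qquad Z_{k,t}=(t-h_{k,t})^+.$$
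The *age-based policy* plays
$$A_t\in\arg\max_{a\in\mathcal A}\sum_{k\in a}w_{k,t},\qquad w_{k,t}=Z_{k,t}+\eta U_{k,t}.\tag{1}$$

Here $U_{k,t}\in[0,1]$ is any function of the earlier schedules and deliveries. The UCB estimate gives Algorithm 1 of [1], and $\eta=0$ gives classical oldest-first scheduling. We take $\eta$ to be a nonnegative integer, since it can be rounded up by rescaling $U$. The policy chooses an inclusion-maximal maximizer, which is automatic for the positive weights in [1]. Ties are broken by a fixed order on $\mathcal A$ or by independent random orders.

**Definition 1** (environment). An *environment* generates $X_t$ as an arbitrary function of $A_1,\dots,A_t$, of $X_1,\dots,X_{t-1}$, and of fresh independent randomness. The *channel rate* $x_{k,t}$ is the conditional probability that $X_{k,t}=1$, given these schedules and earlier states. For $x\in(0,1]^K$, a window is *$x$-good* if $x_{j,t}\ge x_j$ almost surely for every link $j$ and every slot $t$ in it.

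This covers every channel process that is independent of the controller. It also covers jammers that react to past and current transmissions. We assume nothing about the slots outside the window under study.

Given $x$, let $x_{\min}=\min_jx_j$, and define the *load* of link $j$ as $u_j=\lambda_j/x_j$. The target rates $\lambda$ are *feasible* if $u\in\mathcal P$, where $\mathcal P$ is the convex hull of the indicator vectors of the schedules.

**Definition 2** (cocircuit load). The family $\mathcal A$ is a *matroid* if, whenever $a,a'\in\mathcal A$ and $|a|<|a'|$, some $j\in a'\setminus a$ has $a+j\in\mathcal A$. Its maximal schedules are called *bases*. A *cocircuit* is a minimal set of links that meets every basis. The *cocircuit load* of link $k$ is
$$L_k(x)=\max\{u(C): C\text{ is a cocircuit and }k\in C\}.\tag{2}$$

For one shared channel, the only cocircuit is $[K]$. If any $m$ links may transmit together, the cocircuits are the sets of $K-m+1$ links. A matroid also arises when each link has its own list of usable channels and each channel carries one link.

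**Remark 1** (unseen requests). Let $\mathcal G_t$ be generated by the schedules and channel states before slot $t$, and by the timestamps of each link $k$ up to $h_{k,t}$. The system can be run by drawing each interarrival time only when the preceding request departs. Hence, given $\mathcal G_t$, the arrivals after $h_{k,t}$ are still independent Bernoulli$(\lambda_k)$ variables, as observed in [1, Remark 1]. In particular, $h_{k,t+1}=h_{k,t}+D_{k,t}\Delta_{k,t}$, where $\Delta_{k,t}$ is Geometric$(\lambda_k)$ and independent of $(\mathcal G_t,A_t,X_t)$. Taking expectations and using $R_{k,t}\ge D_{k,t}$ gives
$$\mathbb E R_k[s,W]\ge\lambda_k\,\mathbb E[h_{k,s+W}-h_{k,s}].\tag{3}$$

## III. The Head-of-Line Age on a Matroid

Throughout Sections III and IV, $\mathcal A$ is a matroid. Ages can be arbitrarily large after an outage, so we do not try to bound them. Instead, we track how far each link has progressed through its requests.

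### A. Clocks and Maximum-Weight Bases

Define the *clock* of a link $k$ and of a set $C$ by
$$V_{k,t}=t-Z_{k,t}=\min\{t,h_{k,t}\},\qquad V^C_t=\min_{j\in C}V_{j,t}.$$
Clocks never decrease. By (1),
$$w_{i,t}\ge w_{j,t}\quad\Longrightarrow\quad V_{i,t}\le V_{j,t}+\eta.\tag{4}$$

The next lemma collects standard facts about matroids [16].

**Lemma 1.** *Let $B$ be a basis of maximum weight for weights $w$.*

*(a) $B$ contains a heaviest element of every cocircuit.*

*(b) Every $k\in B$ is a heaviest element of some cocircuit.*

*(c) If every link outside a cocircuit $C$ is strictly heavier than every link in $C$, then $|B\cap C|=1$.*

*(d) $B$ still has maximum weight after one nondecreasing function is applied to all weights.*

*Proof.* For (a), let $j\notin B$ be heaviest in a cocircuit $C$. A circuit cannot meet a cocircuit in exactly one element, so the circuit in $B+j$ contains another $i\in C$. Then $B-i+j$ is a basis, and so $w_i\ge w_j$. For (b), use the fundamental cocircuit $\{j:B-k+j\text{ is a basis}\}$.

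A basis has maximum weight exactly when it contains a maximal feasible subset of $\{j:w_j\ge\theta\}$ for every $\theta$. This gives (d). It also gives (c), because the complement of a cocircuit has rank $|B|-1$. ∎

### B. The Progress of a Cocircuit

By Lemma 1(a), a nearly oldest link of each cocircuit is scheduled in every slot, whatever the backlog elsewhere. This allows a comparison with a single-server queue by the classical busy-period argument. With the convention $1/0=\infty$, put
$$\Gamma(W,L)=\frac K{x_{\min}}+\min\left\{2\sqrt{\frac W{x_{\min}}},\ \frac1{x_{\min}(1-L)^+}\right\}.$$

**Lemma 2.** *Let $C$ be a $\mathcal G_s$-measurable cocircuit with $u(C)\le L$. Suppose that $x_{j,t}\ge x_j$ for all $j\in C$ and $s\le t<s+W$. Then the progress $P=V^C_{s+W}-V^C_s$ satisfies*
$$\mathbb EP\ge\frac W{\max\{1,L\}}-2\eta-2-\Gamma(W,L)\tag{5}$$
*and, for every integer $z\ge0$,*
$$\Pr(P\le z)\le2^K\exp\left(-\frac{x_{\min}}2\big[W-(1+2L)(z+2\eta+2)\big]\right).\tag{6}$$

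The proof is in Appendix A.

### C. Every Link Is Nearly Oldest in Some Cocircuit

Lemma 2 helps link $k$ only if its next request is close to the clock of a cocircuit containing it. No environment can prevent this.

**Lemma 3.** *For every environment, link $k$ and slot $s$, there is a $\mathcal G_s$-measurable cocircuit $C\ni k$ such that*
$$h_{k,s}-V^C_s\le\eta+G,$$
*where $G$ has the Geometric$(\lambda_k)$ distribution.*

*Proof.* Define
$$\Theta_t=\max_{C\ni k}\ \min\big(\{t\}\cup\{V_{j,t}:j\in C-k\}\big),$$
where $C$ ranges over cocircuits. This is nondecreasing in $t$ and involves only the clocks of other links. By Lemma 1(b) and (4),
$$k\text{ lies in a maximum-weight basis at slot }t\ \Longrightarrow\ V_{k,t}\le\Theta_t+\eta.\tag{7}$$

Fix all randomness except the arrivals of link $k$. We claim that $\sigma=\Theta_s+\eta$ is a stopping time for those arrivals. Take two arrival sequences that agree through slot $n$, and suppose that $\sigma\le n$ under the first. We show by induction that the two runs have the same schedules, channel states and departures in every slot $t<s$.

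Assume this holds before slot $t$. Then both runs have the same estimates $U_{j,t}$, the same ages at the other links, and the same $\Theta_t$, with $\Theta_t+\eta\le n$. Moreover, $h_{k,t}$ either agrees in the two runs or exceeds $n$ in both.

*Case 1*: $h_{k,t}$ agrees, or $t\le n$. Then $w_{k,t}$ and $\mathbf 1\{h_{k,t}\le t\}$ agree, so the runs agree in slot $t$.

*Case 2*: $t>n$, and $h_{k,t}>n$ in both runs. Then $V_{k,t}>n$ in both. By (7), neither run has a maximum-weight basis containing $k$. The two runs therefore have the same maximum-weight bases, and again they agree in slot $t$.

Thus $\Theta_s$ agrees in the two runs, which proves the claim. It follows that the first arrival of link $k$ after $\sigma$ occurs at $\sigma+G$, with $G$ Geometric$(\lambda_k)$.

By (7), every request of link $k$ that departed before slot $s$ has timestamp at most $\sigma$. Hence $h_{k,s}\le\sigma+G$. If $C$ attains $\Theta_s$, then $V^C_s=\min\{h_{k,s},\Theta_s\}$, and the lemma follows. ∎

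## IV. Performance of the Age-Based Policy under Abruptly Changing Conditions

### A. Throughput and Freshness after an Arbitrary Past

**Theorem 1.** *Let $\mathcal A$ be a matroid, let $[s,s+W)$ be an $x$-good window in any environment, and put $L=L_k(x)$. Then*
$$\mathbb ER_k[s,W]\ge\lambda_k\left(\frac W{\max\{1,L\}}-3\eta-2-\Gamma(W,L)\right)-1.\tag{8}$$
*Moreover, with $\beta=2+4L$,*
$$\Pr(R_k[s,W]=0)\le(1-\lambda_k)^{\lfloor W/\beta\rfloor}+2^Ke^{-x_{\min}[W-\beta(3\eta+2)]/4}.\tag{9}$$

*Proof.* Take $C$ and $G$ from Lemma 3, and let $P$ be the progress of $C$ over the window. Since $h_{k,s+W}\ge V^C_{s+W}$,
$$h_{k,s+W}-h_{k,s}\ge P-\eta-G.$$
Taking expectations and applying (3) and (5) gives (8).

If link $k$ has no delivery in the window, then the left side above is zero. With $i=\lfloor W/\beta\rfloor$, this forces $G>i$ or $P\le\eta+i$. The first event has probability $(1-\lambda_k)^i$. Applying (6) to the second gives (9). ∎

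Neither bound depends on $s$, on the number or length of earlier outages, or on how badly the estimates $U$ have been corrupted. Let $\mathbb T_{k,t}$ be the *time-since-last-reward*, the number of consecutive slots without a delivery just before slot $t$.

**Corollary 1.** *Let $\mathcal A$ be a matroid and $L=L_k(x)$.*

*(a) If $L<1$, then link $k$ has zero constraint violation on every $x$-good window of length*
$$W\ge\frac1\varepsilon\left(3\eta+3+\frac K{x_{\min}}+\frac1{x_{\min}(1-L)}\right).$$

*(b) If $[s,\infty)$ is $x$-good, then the expected number of slots that link $k$ waits from slot $s$ for a delivery is at most*
$$(3+4L)\left(3\eta+2+\frac1{\lambda_k}\right)+\frac{4(K+1)}{x_{\min}}.$$
*If $[1,\infty)$ is $x$-good, the same bound holds for $\sup_t\mathbb E\mathbb T_{k,t}$, whether or not the target rates are feasible.*

*Proof.* Part (a) follows from (8), since $\lambda_k=\chi_k+\varepsilon\le1$. For (b), truncate each term of (9) at 1 and sum over $W\ge1$. The first terms sum to at most $(\beta+1)/\lambda_k$. The second terms sum to at most $\beta(3\eta+2)+4(K\log2+1)/x_{\min}$. ∎

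Part (a) has the same $O(\eta/\varepsilon)$ window length as the i.i.d. result [1, Theorem 2], and it applies to the very first window after an outage.

**Remark 2** (the experiment in [1]). That experiment has one channel and $\lambda=(0.801,0.101)$. During the outage, $x=(0.5,0.9)$ and $L\approx1.714$, so the leading term of (8) gives rates of about $(0.467,0.059)$. Afterwards, $x=(0.9,0.9)$, and the rates are about $(0.799,0.101)$ however long the outage lasted. Corollary 1(b) explains the stable time-since-last-reward reported there.

### B. The Cocircuit Load Is Exact

**Theorem 2.** *Let $\mathcal A$ be a matroid, suppose that $L=L_k(x)>1$, and let $C$ attain the maximum in (2). Let the channel states be independent with rates $x$, except that the links outside $C$ have rate 0 in slots $1,\dots,n$. Put $c=\min_j\lambda_j/(12L)$. Then*
$$\lim_{n\to\infty}\frac{\mathbb ER_k[n+1,\lfloor cn\rfloor]}{\lfloor cn\rfloor}=\frac{\lambda_k}L.$$

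*Proof.* Consider slots $t\le(1+c)n$. Lemma 2 applies to $C$ with $s=1$. Since $(1+2L)/(6L)<1/2$, (6) shows that $V^C_t>t/(6L)+\eta$ with probability tending to 1 as $t\to\infty$, uniformly in $n$.

A link $j\notin C$ has had at most $(t-n)^+\le ct$ departures. Hence $V_{j,t}$ is at most the timestamp of its request number $\lfloor ct\rfloor+1$. By the law of large numbers, this is at most $2ct/\lambda_j\le t/(6L)$ with probability tending to 1, again uniformly in $n$.

When these events hold, Lemma 1(c) gives $|A_t\cap C|=1$. Therefore, uniformly for $t\le(1+c)n$,
$$\sum_{j\in C}\frac{\mathbb ER_j[1,t]}{x_j}=\sum_{r=1}^t\mathbb E|A_r\cap C|\le t+o(n).$$

On the other hand, (3) and (5) give $\mathbb ER_j[1,t]\ge\lambda_jt/L-O(\sqrt t)$ for every $j\in C$. Since $\sum_{j\in C}\lambda_j/(Lx_j)=1$, each of these lower bounds is tight up to $o(n)$. Subtracting the estimates for link $k$ at $t=n+\lfloor cn\rfloor$ and $t=n$ completes the proof. ∎

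Say that the policy *recovers fully* at $(\lambda,x)$ if $\mathbb ER_k[s,W]\ge\lambda_kW-o(W)$ for every $k$, uniformly over environments and $x$-good windows. A network consists of *separate collision domains* if its links split into groups, and the schedules are the sets with at most one link from each group.

**Corollary 2.** *On a matroid, the policy recovers fully at $(\lambda,x)$ if and only if $u(C)\le1$ for every cocircuit $C$. It recovers fully at every feasible $(\lambda,x)$ if and only if the network consists of separate collision domains.*

*Proof.* The first claim combines Theorems 1 and 2. For separate collision domains, the cocircuits are the groups, so feasibility implies $u(C)\le1$.

Conversely, suppose that $u(C)\le1$ for all cocircuits and all feasible loads. These loads are dense in $\mathcal P$, so no cocircuit contains two links that can be scheduled together. Fix a basis $B$. Every other link lies in the fundamental cocircuit of some member of $B$, and hence conflicts with that member. In a matroid, pairwise conflict partitions the links into classes of interchangeable (parallel) elements. Since $B$ contains one link from every class, these classes are separate collision domains. ∎

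For example, let any $m$ links transmit together, with equal loads at a fraction $\alpha$ of capacity. Then $L_k=\alpha m(K-m+1)/K$. The second example in the Introduction has $L_k=1.62$. For large $K$ and $\alpha$ near 1, a link can lose a factor of nearly $m$.

### C. Sustained Overload

The loss in Theorem 2 is temporary. Define
$$\rho(x)=\max\{\rho\le1:\rho u\in\mathcal P\}.$$
This is the largest fraction of the target rates that any policy can give to all links at once when the channel rates equal $x$.

**Theorem 3.** *Let $\mathcal A$ be a matroid. On every $x$-good window $[s,s+W)$, every link satisfies*
$$\mathbb ER_k[s,W]\ge\rho(x)\lambda_kW-O(s+\sqrt W),$$
*where the constant depends only on $K,\lambda,x$ and $\eta$.*

The proof, in Appendix B, measures each clock against a reference that advances at speed $\rho(x)$. The policy attains this optimal fraction without knowing it.

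## V. Necessity of the Matroid Structure and of the Age

### A. Starvation on Every Other Network

We use the local form of the exchange axiom (cf. [17, Theorem 39.1]).

**Lemma 4.** *If $\mathcal A$ is not a matroid, there are a set $J$ and distinct links $k,i,j\notin J$ such that $J+k$ and $J+i+j$ are feasible, while $J+k+i$ and $J+k+j$ are not.*

*Proof.* Among pairs $a,a'$ that violate Definition 2, choose one minimizing $|a\setminus a'|$. Since $\mathcal A$ is closed under subsets, there is some $k\in a\setminus a'$. Put $J=a-k$. By minimality, $J$ can be extended by some $i\in a'$, and then $J+i$ can be extended by some $j\in a'$. Neither $i$ nor $j$ extends $a=J+k$. ∎

Put $S=J\cup\{k,i,j\}$. Let $\mathcal E_n$ be the environment with independent channel states and the following rates:

- The links of $J$ have rate $x_0$ in slots $1,\dots,2n$.
- Links $i$ and $j$ have rate $x_0$ in slots $n+1,\dots,2n$.
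- All other rates equal 1. In particular, link $k$ always has a perfect channel.

**Theorem 4.** *Suppose that $\mathcal A$ is not a matroid. Give every link of $S$ the same target rate $\lambda\in(0,1/4]$. Let the other links be absent, or have target rates at most $n^{-2}$. Fix any $\eta$ and any $x_0\in[0,\lambda/8]$. Then in $\mathcal E_n$, with probability tending to 1 as $n\to\infty$, link $k$ is not scheduled in any of the $\lfloor\lambda n/4\rfloor$ slots after the outage ends at slot $2n$.*

The proof is in Appendix C. The first phase makes the links of $J$ much older than $k$. In the second phase, $i$ and $j$ together gain age faster than $k$ can. Note that after the outage, alternating between $J+k$ and $J+i+j$ would give every link of $S$ at least twice its target rate.

**Definition 3** (robustness). The policy is *robust* on a network if, for all $\lambda,\eta$ and $x$, the expected wait of every link from slot $s$ until its next delivery is bounded uniformly over all environments and all $s$ for which $[s,\infty)$ is $x$-good. A *subnetwork* keeps a subset of the links and the schedules contained in that subset.

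**Corollary 3.** *The age-based policy is robust on every subnetwork of $\mathcal A$ if and only if $\mathcal A$ is a matroid.*

*Proof.* Subnetworks of a matroid are matroids, so Corollary 1(b) gives sufficiency. Theorem 4, applied to the subnetwork on $S$, gives necessity. ∎

The schedules of a conflict graph form a matroid only when the graph is a disjoint union of cliques. Every other conflict graph therefore admits the starvation in Theorem 4.

### B. Age Is Essentially the Only Robust Index

We now ask whether some other weight could replace the age. It suffices to consider two links on one channel, with $\lambda_1,\lambda_2\in(0,1)$.

Let $\mathcal Z_{k,t}$ be the set of ages of the requests of link $k$ that arrived before slot $t$ and are still waiting. A *monotone index* is a real function of this set that does not decrease when a request is added, or when all requests become one slot older. Examples include the queue length, the head-of-line age, the total waiting time, and their nonnegative combinations. The links may use different indices $f_1$ and $f_2$. The controller schedules a link maximizing $f_k(\mathcal Z_{k,t})+\eta U_{k,t}$.

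Let both channel rates be 0 in slots $1,\dots,n$ and 1 afterwards. Let $\omega_n$ be the smallest $d$ such that both links are scheduled during slots $n+1,\dots,n+d$.

**Theorem 5.** *(a) Suppose that $f_1,f_2$ are monotone indices and that $(\omega_n)$ is bounded in probability. Then there is a nondecreasing function $g$, common to both links, with the following property. For every $\delta>0$ there is a constant $c$ such that, for $k=1,2$ and all large $n$,*
$$g(Z_{k,n+1}-c)-2\eta\le f_k(\mathcal Z_{k,n+1})\le g(Z_{k,n+1}+c)+2\eta$$
*with probability at least $1-\delta$.*

*(b) Suppose that $f_k(\mathcal Z)=\phi_k(|\mathcal Z|)$, where all increments of $\phi_1$ and $\phi_2$ are at least some $\kappa>0$. Then $\liminf_n\Pr(\omega_n>\sqrt n)>0$.*

The proof is in Appendix D. Part (a) rules out, for example, ages multiplied by unequal link weights. Part (b) covers the queue length divided by $\lambda_k$, which has the same fluid limit as the age [5], [6]. Thus a fluid analysis alone cannot establish bounded recovery time.

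## VI. Concluding Remarks and Future Work

In this paper, we characterized the robustness of age-based scheduling under temporarily infeasible constraints. Bounded recovery time on all subnetworks holds exactly for matroids, and the cocircuit load gives the exact guaranteed fraction of each target rate. Among matroids, full recovery at every feasible load holds exactly for separate collision domains, which include the network tested in [1].

Two questions remain. Corollary 3 quantifies over subnetworks, and we have not classified the non-matroid networks that may be robust when every link carries substantial traffic. We have also not determined the corresponding class of networks for rapidly growing functions of the age.

## Appendix A: Proof of Lemma 2

Condition on $\mathcal G_s$, so that $C$ and $b=V^C_s\le s$ are fixed.

*Step 1: Charging slots to requests.* In each slot $t$ of the window, Lemma 1(a) provides a scheduled link $j_t$ that is heaviest in $C$. By (4),
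$$V^C_t\le V_{j_t,t}\le V^C_t+\eta.\tag{10}$$
Call the slot *busy* if $V_{j_t,t}<t$. In that case, charge it to the head-of-line request of $j_t$, whose timestamp is $V_{j_t,t}$. Otherwise call the slot *idle*. In an idle slot, (10) gives $V^C_t\ge t-\eta$.

*Step 2: Independent request sizes.* In a busy slot with $j_t=j$, toss an independent coin with bias $x_j/x_{j,t}$. Record a success if the coin shows heads and $X_{j,t}=1$. Given the past, $A_t$ and all arrivals, a success has probability exactly $x_j$. It implies that the charged request departs.

For each request of a link $j\in C$ that has not departed before slot $s$, list the outcomes of the slots charged to it. Extend this list with independent Bernoulli$(x_j)$ trials. The *size* of the request is the position of the first success, and it bounds the number of slots charged to the request.

Each slot adds at most one entry, to a list chosen before the outcome is drawn. The lists therefore have the same joint law as if they had been drawn in advance. Hence the sizes are independent Geometric$(x_j)$ variables, independent of the arrivals.

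Let $Y_0$ be the total size of the $|C|$ requests that are next to depart at slot $s$. For $m\ge1$, put $t_m=b-\eta-2+m$ and $Y_m=\sum_{j\in C}Y_{j,m}$, where:

- If $t_m>h_{j,s}$, then $Y_{j,m}$ is the size of the request of link $j$ with timestamp $t_m$, or 0 if there is none.
- If $t_m\le h_{j,s}$, then $Y_{j,m}$ is an independent dummy variable, distributed as the product of independent Bernoulli$(\lambda_j)$ and Geometric$(x_j)$ variables.

By Remark 1, $Y_1,Y_2,\dots$ are i.i.d. and independent of $Y_0$. They satisfy
$$\mathbb EY_0\le\frac K{x_{\min}},\qquad\mathbb EY_1=u(C)\le L,\qquad\operatorname{Var}Y_1\le\sum_{j\in C}\frac{2\lambda_j}{x_j^2}\le\frac{2L}{x_{\min}}.$$

*Step 3: A sample-path bound.* Put $P'=P+2\eta+2$. We claim that, for every integer $n\ge0$,
$$P'\le n\quad\Longrightarrow\quad W\le Y_0+\max_{0\le i\le n}\Big(i+\sum_{m=i+1}^nY_m\Big).\tag{11}$$

Suppose that $P'\le n$. Then $V^C_{s+W}+\eta\le t_n$. By (10), every charged request has timestamp at most $t_n$.

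Let $s+i-1$ be the last idle slot of the window, with $i=0$ if there is none. In both cases,
$$V^C_{s+i}\ge b+i-1-\eta=t_{i+1}.$$
Since clocks do not decrease, $t_{i+1}\le t_n$, and so $i\le n$. The last $W-i$ slots of the window are busy and are charged to requests with timestamps in $[t_{i+1},t_n]$. Hence $W-i\le Y_0+Y_{i+1}+\dots+Y_n$, which proves (11).

*Step 4: The mean.* Take $v\in(0,1]$ with $vL<1$. The maximum in (11) is at most
$$\frac nv+\max_{0\le i\le n}\sum_{m=i+1}^n\Big(Y_m-\frac1v\Big).$$
The second term is stochastically dominated by the supremum $M$ of a random walk that starts at 0 and has steps distributed as $Y_1-1/v$. We take $M$ independent of $Y_0$.

Kingman's bound [18] states that a random walk with step mean $-\mu<0$ and step variance $\sigma^2$ has expected supremum at most $\sigma^2/(2\mu)$. Thus $\mathbb EM\le1/(x_{\min}(1-vL))$.

By (11), $\Pr(P'>n)\ge\Pr(v(W-Y_0-M)>n)$. Summing over $n\ge0$ gives
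$$\mathbb EP'\ge vW-\frac K{x_{\min}}-\frac1{x_{\min}(1-vL)}.$$

If $L<1$, taking $v=1$ gives (5) with the second term of the minimum in $\Gamma$. For the first term, let $\delta=(x_{\min}W)^{-1/2}$. If $\delta<1$, take $v=(1-\delta)/\max\{1,L\}$, so that $1-vL\ge\delta$. The resulting loss is at most $\delta W+1/(x_{\min}\delta)=2\sqrt{W/x_{\min}}$. If $\delta\ge1$, the claimed lower bound is negative and holds trivially.

*Step 5: The tail.* Let $\theta=x_{\min}/2$. A Geometric$(x_j)$ variable $G$ satisfies
$$\mathbb Ee^{\theta G}=\frac{x_j}{x_j-(1-e^{-\theta})}\le1+\frac{2\theta}{x_j}\le2.$$
Therefore $\mathbb Ee^{\theta Y_0}\le2^K$ and $\mathbb Ee^{\theta Y_1}\le e^{2\theta L}$. By (11) and Markov's inequality,
$$\Pr(P'\le n)\le\Pr(Y_0+\dots+Y_n\ge W-n)\le2^Ke^{-\theta[W-(1+2L)n]}.$$
Setting $n=z+2\eta+2$ gives (6). The bounds do not depend on the conditioning, so they also hold unconditionally. ∎

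## Appendix B: Proof of Theorem 3

Write $\rho=\rho(x)$. We use a shifted form of the Lyapunov function in [1], [7]:
$$y_{k,t}=(\rho t-h_{k,t})^+=(\rho t-V_{k,t})^+,\qquad\Phi_t=\frac12\sum_ku_ky_{k,t}^2.$$

By Lemma 1(d), $A_t$ has maximum weight for the weights $(w_{k,t}-(1-\rho)t)^+$. These lie in $[y_{k,t},y_{k,t}+\eta]$. Since $\rho u\in\mathcal P$,
$$\sum_{k\in A_t}y_{k,t}+K\eta\ge\max_{a\in\mathcal A}\sum_{k\in a}y_{k,t}\ge\sum_k\rho u_ky_{k,t}.\tag{12}$$

By Remark 1, $y_{k,t+1}\le(y_{k,t}+\rho-D_{k,t}\Delta_{k,t})^+$. If $y_{k,t}>0$, then $D_{k,t}=R_{k,t}$. Also, $|\rho-D_{k,t}\Delta_{k,t}|\le\Delta_{k,t}$ and $\mathbb E\Delta_{k,t}^2\le2/\lambda_k^2$. Hence, for $t$ in the window,
$$\mathbb E[\Phi_{t+1}-\Phi_t\mid\mathcal G_t,A_t]\le\sum_k\rho u_ky_{k,t}-\sum_{k\in A_t}y_{k,t}+\sum_k\frac1{\lambda_kx_k}.$$
By (12), the right side is at most $K\eta+\sum_k1/(\lambda_kx_k)$.

Since $y_{k,s}\le s$, we obtain $\mathbb E\Phi_{s+W}=O(s^2+W)$, and so $\mathbb Ey_{k,s+W}=O(s+\sqrt W)$. Finally, $h_{k,s+W}\ge\rho(s+W)-y_{k,s+W}$ and $\mathbb Eh_{k,s}\le s+1/\lambda_k$. The theorem now follows from (3). ∎

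## Appendix C: Proof of Theorem 4

By Hoeffding's inequality and a union bound, the following event has probability tending to 1. For every link of $S$ and every interval in $[1,3n]$, the numbers of arrivals and of good channel states are within $n^{2/3}$ of their means. Moreover, no link outside $S$ has an arrival in $[1,3n]$, so those links have age zero. We work on this event, on which all the $o(n)$ terms below are uniform. Write $Z_t(J)=\sum_{l\in J}Z_{l,t}$.

*Step 1: The age of link $k$ after the first phase.* Suppose that some $l\in\{k,i,j\}$ has $Z_{l,t}>K\eta$ in a slot $t\le n$. The feasible set $J+l$ then has weight greater than $Z_t(J)+K\eta$. So $A_t$ must contain one of $k,i,j$ with positive age. These three channels are perfect in the first phase, so one of their requests departs.

Let $r\le n+1$ be the last slot in which all three ages are at most $K\eta$. If $r\le n$, then each of the slots $r+1,\dots,n$ removes a request of these links with timestamp in $[r-K\eta,n]$. Thus
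$$n-r\le3\lambda(n-r+K\eta+1)+3n^{2/3}.$$
Since $3\lambda\le3/4$, we get $n-r=o(n)$. In all cases, $Z_{k,n+1}\le K\eta+n+1-r=o(n)$.

*Step 2: The ages after the outage.* Fix $t$ with $2n<t\le2n+\lambda n/4$. Step 1 gives
$$Z_{k,t}\le t-n+o(n).$$

A link $l\in J$ has had at most $2x_0n+\lambda n/4+o(n)\le\lambda n/2+o(n)$ departures. All its requests with timestamps below $V_{l,t}$ have departed, so $V_{l,t}\le n/2+o(n)$. Hence
$$Z_{l,t}\ge t-n/2-o(n).$$

From slot $n+1$ on, each of $i$ and $j$ has had at most $x_0n+\lambda n/4+o(n)\le3\lambda n/8+o(n)$ departures. Counting only requests with timestamps above $n$ shows that their clocks are at most $11n/8+o(n)$. Since $t>2n$,
$$Z_{i,t}+Z_{j,t}\ge2t-11n/4-o(n)\ge t-3n/4-o(n).$$

For large $n$, it follows that
$$Z_{k,t}+K\eta<Z_{i,t}+Z_{j,t}\quad\text{and}\quad Z_{k,t}+K\eta<Z_{l,t}\ \text{ for all }l\in J.\tag{13}$$

*Step 3: Link $k$ is excluded.* Let $a\in\mathcal A$ contain $k$.

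If $J\subseteq a$, then $a$ contains neither $i$ nor $j$, by Lemma 4. Its weight is then at most $Z_t(J)+Z_{k,t}+K\eta$.

Otherwise, $a$ omits some $l\in J$. Its weight is then at most $Z_t(J)-Z_{l,t}+Z_{k,t}+Z_{i,t}+Z_{j,t}+K\eta$.

By (13), both bounds are strictly below $Z_t(J)+Z_{i,t}+Z_{j,t}$. The feasible schedule $J+i+j$ has at least this weight, so $a$ is not chosen. ∎

## Appendix D: Proof of Theorem 5

*Part (a).* Let $F_k(n)$ be the value of $f_k$ on a random subset of $[n]$ that contains each element independently with probability $\lambda_k$. This is the law of the index after an outage of length $n$. By monotonicity, $F_k(n)$ is stochastically nondecreasing in $n$. Let $g_k(n)$ be its smallest median. Put $g=g_1$, extended by $g(z)=g(0)$ for $z<0$.

Fix $\delta<1/8$. Choose $d\ge1$ such that $\Pr(\omega_n>d)\le\delta$ for all $n$. Choose $c_0$ such that each link has at least $d$ arrivals in the first $c_0$ slots with probability at least $1-\delta$. Put $c_1=c_0+d$.

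Let $\{j,k\}=\{1,2\}$ and $m\ge0$, and consider an outage of length $n=m+c_0$. With probability at least $1-2\delta$, link $j$ has $d$ such early arrivals, and link $k$ is scheduled in some slot $t\in[n+1,n+d]$. In that slot:

- Link $j$ still holds all its requests from slots $c_0+1,\dots,n$. Its index is at least $f_j$ evaluated on their ages at slot $n+1$. This lower bound has the law of $F_j(m)$.
- The index of link $k$ is at most $f_k$ evaluated on the ages, at slot $n+d+1$, of all its requests from slots $1,\dots,n+d$. This upper bound has the law of $F_k(m+c_1)$.

The two bounds depend on the arrivals of different links, so they are independent. Since link $k$ is scheduled, independent copies satisfy
$$\Pr\big(F_j(m)>F_k(m+c_1)+\eta\big)\le2\delta.$$

Each variable lies weakly on either side of its median with probability at least $1/2$. Independence therefore gives
$$\Pr\big(F_j(m)>g_k(m+c_1)+\eta\big)\le4\delta,\qquad\Pr\big(F_k(m+c_1)<g_j(m)-\eta\big)\le4\delta.$$
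Since $4\delta<1/2$, the first inequality also implies
$$g_j(m)\le g_k(m+c_1)+\eta.\tag{14}$$

These statements hold for both orderings of the links. Hence, for $n\ge2c_1$, with probability at least $1-8\delta$,
$$g_j(n-c_1)-\eta\le F_k(n)\le g_j(n+c_1)+\eta.$$
By (14) and the monotonicity of $g$, this implies for either link that
$$g(n-2c_1)-2\eta\le F_k(n)\le g(n+2c_1)+2\eta.$$

Finally, $n-c_0<Z_{k,n+1}\le n$ with probability at least $1-\delta$. The claim follows with $c=3c_1$ and failure probability $9\delta$, and $\delta$ can be taken arbitrarily small.

*Part (b).* Put $m_k=\lfloor\lambda_kn\rfloor$ and $d=\lfloor\sqrt n\rfloor$. Label the links so that $\phi_1(m_1)\ge\phi_2(m_2)$.

After the outage, the queue lengths $Q_1$ and $Q_2$ are independent binomial variables. By the central limit theorem, the event $\{Q_1\ge m_1+2d,\ Q_2\le m_2-d\}$ has probability bounded away from zero for large $n$, under either labeling.

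On this event, the first queue holds at least $m_1+d$ requests and the second holds at most $m_2$ throughout the next $d$ slots. The first index then exceeds the second by at least $\kappa d$, which is greater than $\eta$ for large $n$. So link 2 is not scheduled in these slots, and $\omega_n\ge d+1>\sqrt n$. ∎
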